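# The gradient norm sequences of two three-term conjugate gradient methods with the standard Wolfe line search

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Feng and Zou proved that their three-term conjugate gradient methods TTRMIL and TTMRMIL satisfy $\liminf\|g_k\|=0$ under the standard Wolfe line search, if the level set is bounded and the gradient is Lipschitz continuous. We remove the boundedness of the level set and replace the conclusion by an exact one. In dimension at least two, a positive sequence $\{a_k\}$ is the sequence of gradient norms of either method, for some Wolfe steps on some function bounded below with Lipschitz gradient, if and only if it is bounded and $\sum a_k\min\{a_{k-1},a_k\}<\infty$. We give the corresponding necessary and sufficient conditions for Hölder continuous, uniformly continuous and merely continuous gradients. We also show that $\|g_k\|\to0$ can fail on a $C^\infty$ function with bounded level sets, even with strong Wolfe steps. Under the Kurdyka–Łojasiewicz inequality, in contrast, every bounded sequence of iterates converges to a stationary point.

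**Keywords** Unconstrained optimization · Three-term conjugate gradient method · Wolfe line search · Global convergence · Convergence rate

**Mathematics Subject Classification** 90C30 · 65K05

## 1 Introduction

Let $f:R^n\to R$ be continuously differentiable with gradient $g$. Conjugate gradient methods for the problem
$$\min f(x),\quad x\in R^n,$$
generate iterates
$$x_{k+1}=x_k+\alpha_kd_k,\tag{1.1}$$
where $\alpha_k>0$ comes from a line search. Write $g_k=g(x_k)$, $y_k=g_{k+1}-g_k$ and $s_k=x_{k+1}-x_k$, and let $\|\cdot\|$ be the Euclidean norm. The classical directions are $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$. For example, the Polak–Ribière–Polyak (PRP) method takes $\beta_k=g_k^Ty_{k-1}/\|g_{k-1}\|^2$; see [1, Ch. 5]. Rivaie et al. [2,3] introduced the parameters
$$\beta_k^{RMIL}=\frac{g_k^Ty_{k-1}}{\|d_{k-1}\|^2},\qquad \beta_k^{MRMIL}=\frac{g_k^T(y_{k-1}-d_{k-1})}{\|d_{k-1}\|^2}.\tag{1.2}$$

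Zhang et al. [4] added a multiple of $y_{k-1}$ to the PRP direction and obtained sufficient descent for every line search. Liu, Feng and Zou [5] applied this device to (1.2), which gave the TTRMIL and TTMRMIL methods. Their main theorem [5, Theorem 3.1] states that, under the standard Wolfe line search,
$$\liminf_{k\to\infty}\|g_k\|=0,\tag{1.3}$$
provided that the initial level set is bounded and $g$ is Lipschitz continuous near it. Further globally convergent three-term RMIL methods have been proposed since, for instance by Salihu et al. [6].

More is known for other conjugate gradient methods. Chan–Renous-Legoubin and Royer [7] and Neumaier et al. [8] designed methods with complexity bounds. Mohammad et al. [9] enforce $\|d_k\|\le C\|g_k\|$ by restarts and obtain $\sum\|g_k\|^2<\infty$ under assumptions like those of [5]. Li et al. [10] gave a modified method that converges without a Lipschitz gradient. Gratton et al. [11] showed that the usual $O(\varepsilon^{-2})$ bounds for descent methods improve to $o(\varepsilon^{-2})$ on each fixed problem. These results do not cover the methods of [5], for which $\|d_k\|/\|g_k\|$ can be unbounded.

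In this paper we determine exactly which gradient norms the two unmodified methods can produce. Let $\{a_k\}$ be a positive sequence, and put
$$m_0=a_0,\qquad m_k=\min\{a_{k-1},a_k\}\quad(k\ge1).\tag{1.4}$$
Fix $n\ge2$ and the Wolfe parameters. Our main result, Theorem 3.2, says that $\|g_k\|=a_k$ for all $k$, for some standard Wolfe steps on some function bounded below, exactly under the following conditions.

| Gradient on $R^n$ | Necessary and sufficient condition |
|---|---|
| continuous | $\liminf a_k=0$ |
| uniformly continuous | $\sup a_k<\infty$, and $\sum_{k:\,a_k\ge\varepsilon}m_k<\infty$ for all $\varepsilon>0$ |
| $\nu$-Hölder, $0<\nu\le1$ | $\sup a_k<\infty$ and $\sum m_ka_k^{1/\nu}<\infty$ |

The functions that prove sufficiency have unbounded level sets, and we do not claim sufficiency when the level set must be bounded. A separate example shows that, even under the assumptions of [5], the lower limit in (1.3) cannot be replaced by a limit.

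The form of our main result follows the theorem of Greenbaum et al. [12] on the possible convergence curves of GMRES. To our knowledge, no such result has been published for a nonlinear conjugate gradient method. Our constructions prescribe the iterates first and interpolate a function afterwards, as in Powell [13] and Cartis et al. [14].

Section 2 recalls the methods and estimates their directions. Section 3 proves the characterization, and Sect. 4 treats rates and convergence of the iterates. Section 5 gives the example with bounded level sets.

## 2 Algorithm

The directions of [5] are
$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}+\theta_ky_{k-1},\qquad \theta_k=-\frac{g_k^Td_{k-1}}{\|d_{k-1}\|^2},\tag{2.1}$$
with $\beta_k=\beta_k^{RMIL}$ for TTRMIL and $\beta_k=\beta_k^{MRMIL}$ for TTMRMIL. The standard Wolfe conditions are
$$f(x_{k+1})-f(x_k)\le\rho\alpha_kg_k^Td_k,\tag{2.2}$$
$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{2.3}$$
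The strong Wolfe conditions replace (2.3) by $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$.

**Algorithm 2.1** ([5])

*Step 0:* Choose $0<\rho<\sigma<1$, a tolerance $\varepsilon\ge0$ and a point $x_0$. Put $k=0$.

*Step 1:* Terminate if $\|g_k\|\le\varepsilon$.

*Step 2:* Form $d_k$ by (2.1).

*Step 3:* Take any $\alpha_k>0$ satisfying (2.2) and (2.3), and form $x_{k+1}$ by (1.1).

*Step 4:* Increase $k$ by one and return to Step 1.

To treat both methods together, put $\tau=0$ for TTRMIL and $\tau=1$ for TTMRMIL. Then $d_k=\Phi(g_k;g_{k-1},d_{k-1})$, where for vectors $g,g'$ and $d\ne0$
$$\Phi(g;g',d)=-g-\tau(g^Tu)u+\frac{(g^Ty)u-(g^Tu)y}{\|d\|},\qquad u=\frac d{\|d\|},\quad y=g-g'.\tag{2.4}$$
The last term is orthogonal to $g$. This gives the sufficient descent property observed in [5]:
$$g^T\Phi(g;g',d)=-\|g\|^2-\tau(g^Tu)^2\le-\|g\|^2.\tag{2.5}$$

We write $a_k=\|g_k\|$, define $m_k$ by (1.4), and put
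$$u_k=d_k/\|d_k\|,\qquad q_k=-g_k^Tu_k.$$

**Lemma 2.1** *Let $g_0,g_1,\dots$ be any nonzero vectors and let $d_k$ be given by (2.1). Then*
$$\|d_k\|\ge a_k,\qquad m_k/4\le q_k\le a_k,\qquad\forall k\ge0.\tag{2.6}$$

*Proof* The case $k=0$ is clear. For $k\ge1$, (2.5) and the Cauchy–Schwarz inequality give $\|d_k\|\ge a_k$ and $q_k\le a_k$.

The numerator in (2.4) is unchanged if $y$ is replaced by its component $\bar y$ orthogonal to $u$. By Bessel's inequality, its squared norm satisfies
$$(g^T\bar y)^2+(g^Tu)^2\|\bar y\|^2\le\|g\|^2\|\bar y\|^2\le\|g\|^2\|y\|^2.$$
Since $\|y_{k-1}\|\le a_k+a_{k-1}$ and $\|d_{k-1}\|\ge a_{k-1}$, it follows that $\|d_k\|\le(3+a_k/a_{k-1})a_k$. Hence
$$q_k\ge\frac{a_k^2}{\|d_k\|}\ge\Big(\frac3{a_k}+\frac1{a_{k-1}}\Big)^{-1}\ge\frac{m_k}4.\qquad\square$$

## 3 Convergence analysis

The first assumption below is in force throughout. The second is used only where stated.

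**Assumption 3.1** The function $f$ is continuously differentiable and bounded below on $R^n$.

**Assumption 3.2** There are $L>0$ and $\nu\in(0,1]$ such that $\|g(x)-g(x')\|\le L\|x-x'\|^\nu$ for all $x,x'$ in $\Omega=\{x: f(x)\le f(x_0)\}$.

The hypotheses of [5] imply both assumptions, with $\nu=1$. We put $\Delta=f(x_0)-\inf f$ and $p=1/\nu$.

Under Assumption 3.1, Wolfe steps exist along every descent direction [1, Lemma 3.1]. So Algorithm 2.1 with $\varepsilon=0$ either stops at a stationary point or generates an infinite sequence with all $g_k\ne0$. We call such an infinite sequence a *run*. Every statement below applies to either method and to any $0<\rho<\sigma<1$.

The first lemma combines (2.6) with the classical argument of Wolfe [15] and Zoutendijk [16].

**Lemma 3.1** *Every run satisfies*
$$f(x_k)-f(x_{k+1})\ge\frac\rho4m_k\|s_k\|,\qquad\|y_k\|\ge\frac{1-\sigma}4m_k,\tag{3.1}$$
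$$\sum_{k=0}^\infty m_k\|s_k\|\le\frac{4\Delta}\rho.\tag{3.2}$$
*If $\sum\|s_k\|<\infty$, then $x_k$ converges to a stationary point.*

*Proof* Conditions (2.2) and (2.3) say that $f(x_k)-f(x_{k+1})\ge\rho q_k\|s_k\|$ and $y_k^Tu_k\ge(1-\sigma)q_k$. With (2.6) this gives (3.1), and summation gives (3.2).

If $\sum\|s_k\|<\infty$, then $x_k$ has a limit $x^*$. By continuity $y_k\to0$ and $m_k\to\|g(x^*)\|$, so (3.1) forces $g(x^*)=0$. $\square$

**Theorem 3.1** *Every run has the following properties.*

(a) $\liminf_{k\to\infty}(1+\|x_k\|)\|g_k\|=0$.

(b) *If $g$ is uniformly continuous on $\Omega$, then*
$$\sum_{k:\,a_k\ge\varepsilon}m_k<\infty,\qquad\forall\varepsilon>0.\tag{3.3}$$
*In particular, $\min\{\|g_{k-1}\|,\|g_k\|\}\to0$.*

(c) *If Assumption 3.2 holds, then*
$$\sum_{k=0}^\infty m_ka_k^{p}\le\frac{12}\rho\Big(\frac{8L}{1-\sigma}\Big)^p\Delta.\tag{3.4}$$

*Proof* Suppose that (a) fails. Then there is $r>0$ with $(1+\|x_k\|)a_k\ge r$ for all $k$. The sequence $R_k=1+\|x_0\|+\sum_{j<k}\|s_j\|$ is increasing and $R_k\ge1+\|x_k\|$, so $m_k\ge r/R_k$. By (3.2),
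$$\frac{4\Delta}\rho\ge r\sum_{k<N}\frac{R_{k+1}-R_k}{R_k}\ge r\log\frac{R_N}{R_0},\qquad\forall N.$$
Thus $\sum\|s_k\|<\infty$. By Lemma 3.1 the iterates converge to a stationary point, which is a contradiction.

For (b) and (c), we distinguish two cases for each $k$.

*Case 1* If $a_{k+1}\le a_k/2$, then $a_k\le2\|y_k\|$.

*Case 2* If $a_{k+1}>a_k/2$, then (3.1) gives $m_k\le a_k\le2m_{k+1}\le8\|y_{k+1}\|/(1-\sigma)$.

It follows that, for every nondecreasing function $\Lambda\ge0$,
$$\sum_km_k\Lambda(a_k)\le3\sum_km_k\,\Lambda\Big(\frac{8\|y_k\|}{1-\sigma}\Big).\tag{3.5}$$
Indeed, the $k$th term on the left is at most the $k$th summand on the right in Case 1, and at most twice the next summand in Case 2.

For (b), let $\Lambda$ be the indicator function of $[\varepsilon,\infty)$. By uniform continuity there is $\delta>0$ such that $\|y_k\|\ge(1-\sigma)\varepsilon/8$ implies $\|s_k\|\ge\delta$. By (3.2), the right side of (3.5) is at most $12\Delta/(\rho\delta)$. This proves (3.3). Since $m_k\le a_k$, only finitely many $k$ can have $m_k\ge\varepsilon$.

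For (c), take $\Lambda(t)=t^p$, and use $\|y_k\|^p\le L^p\|s_k\|$ and (3.2). $\square$

We now show that the conditions obtained on the norms $a_k$ cannot be strengthened. The next lemma says that a gradient of any prescribed norm can turn the direction backwards, with some freedom in the angle.

**Lemma 3.2** *Let $d,g'\in R^2$ with $d\ne0$ and $\|g'\|\le\|d\|$. Let $u=d/\|d\|$ and let $u^\perp$ be a unit vector orthogonal to $u$. For any $a>0$ and $|t|\le1/2$ there is $g\in R^2$ with $\|g\|=a$ and $g^Td\ge0$ such that $\Phi(g;g',d)$ is a positive multiple of $-u+tu^\perp$ and has norm at most $3a$.*

*Proof* Write $g=\xi u+\zeta u^\perp$, $\zeta'=g'^Tu^\perp$ and $\lambda=(\zeta-\zeta')/\|d\|$. By (2.4),
$$\Phi(g;g',d)=Pu+Qu^\perp,\qquad P=\lambda\zeta-(1+\tau)\xi,\qquad Q=-\zeta-\lambda\xi.\tag{3.6}$$
Take $\xi=\sqrt{a^2-\zeta^2}$, and let $\zeta$ vary between
$$\zeta_-=\max\{-a,\zeta'-\|d\|\}\le0\quad\text{and}\quad\zeta_+=\min\{a,\zeta'+\|d\|\}\ge0.$$
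On this interval $|\lambda|\le1$, and so $\|\Phi\|\le2a+|\lambda|a\le3a$.

Consider the continuous function $h(\zeta)=Q+tP$. If $\zeta_+=a$, then $h(\zeta_+)=-a(1-t\lambda)<0$. Otherwise $\lambda=1$ at $\zeta_+$, and
$$h(\zeta_+)=-(1-t)\zeta_+-(1+t(1+\tau))\xi\le0.$$
If $\zeta_-=-a$, then $h(\zeta_-)=a(1-t\lambda)>0$. Otherwise $\lambda=-1$ at $\zeta_-$, and
$$h(\zeta_-)=-(1+t)\zeta_-+(1-t(1+\tau))\xi\ge0.$$
Hence $h$ has a zero, at which $\Phi=-P(-u+tu^\perp)$.

It remains to show that $P<0$ there. If $P\ge0$, then $\lambda\zeta\ge0$, and therefore
$$|Q|\ge|\zeta|\ge P\ge2|Q|.$$
This gives $P=Q=0$, contrary to (2.5). $\square$

Below, $e_1,e_2,\dots$ denote the coordinate vectors, and $c=\sin5^\circ$.

**Lemma 3.3** *For every positive sequence $\{a_k\}$ there are vectors $g_k\in R^2$ with $\|g_k\|=a_k$ whose directions (2.1) satisfy, for all $k$,*
$$g_{k+1}^Td_k\ge0,\qquad e_2^Tu_k\ge c,\tag{3.7}$$
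$$q_k\le40m_k\quad\text{if }a_k>a_{k+1}.\tag{3.8}$$

*Proof* Call $k\ge1$ a *peak* if $a_k\ge40a_{k-1}$ and $a_k>a_{k+1}$. No two consecutive indices are peaks. Let $v_\pm=(\pm\cos10^\circ,\sin10^\circ)^T$. We choose the $g_k$ inductively so that:

- if $k$ is not a peak, then $u_k\in\{v_+,v_-\}$ and $\|d_k\|\le3a_k$;
- if $k$ is a peak, then $u_k$ is within $5^\circ$ of $v_+$ or $v_-$.

These properties imply $e_2^Tu_k\ge c$. Start with $g_0=-a_0v_+$, and let $k\ge1$.

*Case 1* ($k$ is not a peak) The vector $u_{k-1}$ is within $5^\circ$ of one of $v_\pm$. The other one is then within $25^\circ$ of $-u_{k-1}$, and $\tan25^\circ<1/2$. By (2.6), Lemma 3.2 applies. It gives $g_k$ with the required properties and with $g_k^Td_{k-1}\ge0$.

*Case 2* ($k$ is a peak) Take $g_k=a_ku_{k-1}^\perp$, so that $g_k^Td_{k-1}=0$. By (3.6), $d_k=a_k(\lambda u_{k-1}-u_{k-1}^\perp)$. Since $k-1$ is not a peak,
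$$\lambda\ge\frac{a_k-a_{k-1}}{3a_{k-1}}\ge\max\Big\{13,\frac{a_k}{4a_{k-1}}\Big\}.$$
As $1/13<\tan5^\circ$, the vector $u_k$ is within $5^\circ$ of $u_{k-1}\in\{v_+,v_-\}$. Moreover,
$$q_k=a_k^2/\|d_k\|\le a_k/\lambda\le4a_{k-1}=4m_k.$$

This completes the induction and proves (3.8) at peaks. If $k$ is not a peak and $a_k>a_{k+1}$, then $k=0$ or $a_k<40a_{k-1}$. In both cases $q_k\le a_k\le40m_k$. $\square$

**Theorem 3.2** *Let $n\ge2$, let $\{a_k\}$ be a positive sequence, and define $m_k$ by (1.4). There exist a function $f:R^n\to R$, bounded below, and a run on $f$ with $\|g_k\|=a_k$ for all $k$, such that the gradient of $f$ is*

(a) *continuous on $R^n$, if and only if $\liminf a_k=0$;*

(b) *uniformly continuous on $R^n$, if and only if $\{a_k\}$ is bounded and (3.3) holds;*

(c) *$\nu$-Hölder continuous on $R^n$, where $0<\nu\le1$, if and only if $\{a_k\}$ is bounded and $\sum m_ka_k^{1/\nu}<\infty$.*

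*In (c), $f$ can be chosen so that its Hölder constant is at most an absolute constant and*
$$\Delta\le82\sum_km_ka_k^p+\sup_ka_k^{1+p}.\tag{3.9}$$

*Proof* *Necessity.* By Theorem 3.1, only the boundedness in (b) and (c) remains to be shown. Choose $\delta>0$ such that $\|g(x)-g(x')\|\le1$ whenever $\|x-x'\|\le\delta$. Then
$$\inf f\le f(x_k-\delta g_k/a_k)\le f(x_k)-\delta(a_k-1),$$
so $a_k\le1+\Delta/\delta$.

*Sufficiency.* We may take $n=2$, since $f$ can be made independent of further variables. Take $g_k$ and $d_k$ from Lemma 3.3. Suppose for now that we have positive numbers $r_k$ and $\ell_k$ with
$$\ell_k\ge r_k+r_{k+1},\qquad W:=\sum_kq_k\ell_k+\sup_ka_kr_k<\infty,\tag{3.10}$$
$$\sum_k\ell_k=\infty\quad\text{or}\quad a_k\to0.\tag{3.11}$$
Put $x_0=0$, $x_{k+1}=x_k+\ell_ku_k$ and $z_k=e_2^Tx_k$. By (3.7),
$$z_{k+1}-z_k\ge c\ell_k\ge c(r_k+r_{k+1}).\tag{3.12}$$

Fix $C^\infty$ functions $S:R\to[0,1]$ and $B:R^2\to[0,1]$. We require $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, $B=1$ near the origin, and $B(x)=0$ for $\|x\|\ge1/2$. Define $f=\sum_k(\phi_k+b_k)$, where
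$$\phi_k(x)=-q_k\ell_k\,S\Big(\frac{e_2^Tx-z_k}{z_{k+1}-z_k}\Big),\qquad b_k(x)=B\Big(\frac{x-x_k}{cr_k}\Big)\,g_k^T(x-x_k).$$
Let $C$ denote absolute constants. By (3.12) and $q_k\le a_k$, the gradients of $\phi_k$ and $b_k$ are bounded by $Ca_k$, and their Hessians by $Ca_k/r_k$. Also $|\phi_k|\le q_k\ell_k$ and $|b_k|\le a_kr_k$.

The gradient $\nabla\phi_k$ vanishes outside the strip $z_k<e_2^Tx<z_{k+1}$. The function $b_k$ is supported in the strip $|e_2^Tx-z_k|\le cr_k/2$, and these strips are disjoint by (3.12). So at each point at most one $\nabla\phi_k$ and at most one $\nabla b_k$ is nonzero.

If $\sum\ell_k=\infty$, then $z_k\to\infty$ and the series for $f$ is locally finite. Otherwise $r_k\to0$ and $a_k\to0$, so the series and the series of gradients converge uniformly. In both cases $f$ is continuously differentiable and $f\ge-W$. At most four terms contribute to a difference of two gradients, and hence
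$$\|\nabla f(x)-\nabla f(x')\|\le C\sup_k a_k\min\Big\{1,\frac{\|x-x'\|}{r_k}\Big\}.\tag{3.13}$$

By construction, $\nabla f(x_k)=g_k$ and $f(x_k)=-\sum_{j<k}q_j\ell_j$. With $\alpha_k=\ell_k/\|d_k\|$ we get
$$f(x_{k+1})-f(x_k)=\alpha_kg_k^Td_k\le\rho\alpha_kg_k^Td_k.$$
Thus (2.2) holds, and (2.3) follows from (3.7). So $\{x_k\}$ is a run on $f$, with $\Delta\le W$. It remains to choose $r_k$ and $\ell_k$.

For (a), take an infinite index set $K$ with $\sum_{k\in K}a_k<\infty$. Put $r_k=2^{-k}/(1+a_{k-1}+a_k)$, where $a_{-1}=0$. Let $\ell_k=r_k+r_{k+1}+1$ for $k\in K$, and $\ell_k=r_k+r_{k+1}$ otherwise. Since $q_k\le a_k$, (3.10) and (3.11) hold.

For (b) and (c), we use a nondecreasing function $\Lambda:(0,\infty)\to(0,\infty)$ with $\sum m_k\Lambda(a_k)<\infty$. Put $r_k=\Lambda(a_k)$ and $\ell_k=r_k+r_{k+1}$. By (2.6) and (3.8),
$$q_k\ell_k\le\begin{cases}2m_{k+1}\Lambda(a_{k+1}),&a_k\le a_{k+1},\\ 80m_k\Lambda(a_k),&a_k>a_{k+1}.\end{cases}$$
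Hence $W\le82\sum m_k\Lambda(a_k)+\sup a_k\Lambda(a_k)<\infty$. If $\sum\ell_k<\infty$, then $\Lambda(a_k)\to0$ and so $a_k\to0$. Thus (3.10) and (3.11) hold.

In (c), take $\Lambda(a)=a^p$. This gives (3.9). Since $a\min\{1,t/a^p\}\le t^\nu$, (3.13) is the required Hölder estimate.

In (b), put $T_i=\sum_{k:\,a_k\ge1/i}m_k$ for integers $i\ge1$, and take
$$\Lambda(a)=\sum_{i\ge1/a}\frac{2^{-i}}{1+T_i}.$$
Then $\sum_km_k\Lambda(a_k)=\sum_i2^{-i}T_i/(1+T_i)\le1$. For each $\varepsilon>0$, the right side of (3.13) is at most
$$C\max\Big\{\varepsilon,\ \frac{\sup_ka_k}{\Lambda(\varepsilon)}\|x-x'\|\Big\},$$
so $\nabla f$ is uniformly continuous. $\square$

**Remark 3.1** Let $a_{2j}=\gamma_j\in(0,1]$ and $a_{2j+1}=1$. By Theorem 3.2, this sequence occurs for a function bounded below with Lipschitz gradient exactly when $\sum\gamma_j<\infty$. The Zoutendijk condition $\sum q_k^2<\infty$, combined with (2.6), gives only $\sum\gamma_j^2<\infty$.

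## 4 Convergence rate

We first describe how fast the smallest gradient norm decreases.

**Theorem 4.1** *Suppose that Assumption 3.2 holds, and put $\kappa=\frac\rho4\big(\frac{1-\sigma}{4L}\big)^p$. Then*
$$f(x_k)-f(x_{k+1})\ge\kappa m_k^{1+p},\tag{4.1}$$
*and Algorithm 2.1 with $\varepsilon>0$ stops after at most $\Delta/(\kappa\varepsilon^{1+p})$ iterations.*

*For $n\ge2$, a positive nonincreasing sequence $\{\bar a_k\}$ equals $\{\min_{j\le k}\|g_j\|\}$ for some run on some function satisfying Assumptions 3.1 and 3.2 with exponent $\nu$ if and only if $\sum\bar a_k^{1+p}<\infty$.*

*Proof* By (3.1), $\|s_k\|\ge(\|y_k\|/L)^p\ge((1-\sigma)m_k/(4L))^p$, and (4.1) follows. Each iteration performed before termination has $m_k>\varepsilon$, which gives the iteration bound.

Since $\min_{j\le k}a_j\le m_k$, summing (4.1) proves necessity in the last claim. Sufficiency is Theorem 3.2(c) with $a_k=m_k=\bar a_k$. $\square$

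**Remark 4.1** For $n\ge2$, the order $L^p\Delta\varepsilon^{-1-p}$ of the iteration bound is attained. Apply Theorem 3.2(c) with $a_k=2$ for $k<N$ and $a_k=2^{N-k}$ for $k\ge N$. With $\varepsilon=1$ the algorithm takes $N$ iterations, while $L\le C$ and, by (3.9), $\Delta\le C_\nu N$. For any $\varepsilon,\ell>0$, replacing $f(x)$ by $\varepsilon\ell f(x/\ell)$ and the tolerance by $\varepsilon$ preserves both the iteration count and $L^p\Delta\varepsilon^{-1-p}$.

We turn to convergence of the iterates. The function $f$ has the *Kurdyka–Łojasiewicz (KL) property* at $\bar x$ if there are a neighborhood $U$ of $\bar x$, a number $\eta>0$ and a function $\varphi$ on $[0,\eta)$ such that
$$\varphi'(f(x)-f(\bar x))\,\|g(x)\|\ge1\quad\text{whenever }x\in U,\ 0<f(x)-f(\bar x)<\eta.$$
Here $\varphi$ is continuous and concave, $\varphi(0)=0$, and $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$. Real analytic functions and $C^1$ semialgebraic functions have this property at every point; see [17,18].

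The proof below adapts the length estimate of Absil et al. [19] and the covering argument of Bolte et al. [18]. Inequality (2.6) takes the place of an angle condition.

**Theorem 4.2** *For a run, put $E_k=f(x_k)-\lim_jf(x_j)$.*

(a) *If the run is bounded and $f$ has the KL property at each of its cluster points, then $\sum\|s_k\|<\infty$ and $x_k$ converges to a stationary point.*

(b) *Suppose that Assumption 3.2 holds with $\nu=1$, and that $\|g_k\|^2\ge2\mu E_k$ for some $\mu>0$ and all $k\ge k_0$. Then $x_k$ converges to a stationary point $x^*$, and for $k>k_0$*
$$E_{k+1}\le\Big(1-\frac{\rho(1-\sigma)\mu}{8L}\Big)E_k,\qquad\|x_k-x^*\|\le\frac4\rho\sqrt{\frac{2E_k}\mu}.$$

*Proof* The numbers $E_k$ are positive and decrease to zero. In (a), the cluster set is compact and $f$ equals $\lim_jf(x_j)$ on it. Cover it by finitely many KL neighborhoods, and let $\varphi$ be the sum of the corresponding functions on their common domain. Then there is $k_0$ such that $\varphi'(E_k)a_k\ge1$ for $k\ge k_0$. In (b), the same inequality holds with $\varphi(t)=\sqrt{2t/\mu}$.

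Since $\varphi'$ is nonincreasing, we also have $\varphi'(E_k)a_{k-1}\ge1$ for $k>k_0$. Thus $\varphi'(E_k)m_k\ge1$. By (3.1) and concavity,
$$\|s_k\|\le\frac4\rho\varphi'(E_k)(E_k-E_{k+1})\le\frac4\rho\big(\varphi(E_k)-\varphi(E_{k+1})\big).$$
Summation and Lemma 3.1 show that $x_k$ converges to a stationary point $x^*$, with $\|x_k-x^*\|\le4\varphi(E_k)/\rho$. In (b), substituting $m_k^2\ge2\mu E_k$ into (4.1) gives the contraction. $\square$

**Remark 4.2** The gradient inequality in (b) holds if $f$ is $C^2$ and $x_k$ tends to a stationary point with positive definite Hessian. This is the setting of the linear rate stated in [5, Theorem 4.1]. The contraction factor in the proof given there depends on $\|g_{k-1}\|$ and tends to one. Part (b) supplies a factor independent of $k$.

## 5 An example with bounded level sets

We finally show that bounded level sets and infinite differentiability cannot replace the KL property. The experiments in [5, Sect. 5] use the rule
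$$\alpha_0=1,\qquad\alpha_k=\alpha_{k-1}\|d_{k-1}\|/\|d_k\|,\tag{5.1}$$
which we read as the first trial step of the line search. In three variables, the failure can occur with every one of these trial steps accepted.

**Theorem 5.1** *For $n=2$ and for $n=3$, there are a function $f\in C^\infty(R^n)$, equal to a positive multiple of $\|x\|^2$ outside a bounded set, and a run on $f$ with strong Wolfe steps such that $\|g_{2j+1}\|$ is a positive constant independent of $j$. For $n=3$, the step-lengths can be taken to be (5.1).*

Such a function has bounded level sets and a globally Lipschitz gradient, so it satisfies the hypotheses of [5, Theorem 3.1].

*Proof* Put $e=e_n$, $\eta=\min\{\sigma,1-\rho\}/20$ and $\gamma_j=\eta^{j+1}$. Let $v_j$ be unit vectors orthogonal to $e$, to be specified below.

*Directions.* Given $g'$, $d\ne0$ and $v\ne0$, there is $g$ with $\Phi(g;g',d)=v$ and $0<\|g\|\le\|v\|$. To see this, note that by (2.5) the continuous field $V(g)=v-\Phi(g;g',d)$ satisfies $g^TV(g)\ge0$ on the sphere $\|g\|=\|v\|$. By Brouwer's theorem, such a field has a zero in the closed ball [20, Sect. 9.1]. The zero is not the origin, since $V(0)=v$.

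Set $g_0=-\gamma_0v_0$. Suppose that $d_{2j}=\gamma_jv_j$ and $\|g_{2j}\|\le\gamma_j$. Put $g_{2j+1}=e$. By (2.4),
$$d_{2j+1}=-e+\frac{v_j}{h_j},\qquad h_j=\frac{\gamma_j}{1-e^Tg_{2j}}\in[\gamma_j/2,2\gamma_j].$$
Then choose $g_{2j+2}$ so that $d_{2j+2}=\gamma_{j+1}v_{j+1}$ and $0<\|g_{2j+2}\|\le\gamma_{j+1}$.

*Iterates.* For lengths $\ell_j,\ell_j'\in[2,4]$, define
$$z_j=\sum_{i\ge j}\ell_i'h_i\le9\gamma_j,\qquad w_0=0,\qquad w_{j+1}=w_j+\ell_j'v_j+\ell_{j+1}v_{j+1},$$
$$x_{2j}=w_j-\ell_jv_j+z_je,\qquad x_{2j+1}=w_j+z_je.$$
Then $s_{2j}=\ell_jv_j$ and $s_{2j+1}=\ell_j'(v_j-h_je)$, so each $s_k$ is a positive multiple of $d_k$. With $r_j=\eta/(j+2)^2$, we choose the data so that
$$\|x_k\|<6,\qquad|e_1^Tx_{2j+1}|<1,\qquad|e_1^Tx_{2j}|>2,\qquad\|x_k-x_{2j}\|\ge r_j\ \ (k\ne2j).\tag{5.2}$$

*Case 1* ($n=2$) Take $v_j=(-1)^je_1$, $\ell_j=3+1/(j+1)$ and $\ell_j'=\ell_{j+1}$. Then $w_j=0$ and $e_1^Tx_{2j}=(-1)^{j+1}\ell_j$, which gives (5.2).

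*Case 2* ($n=3$) Take
$$t_j=\frac\eta{j+1},\qquad v_j=(-1)^j\Big(\sqrt{1-t_j^2},\,t_j,\,0\Big)^T,\qquad\ell_j=3,\qquad\ell_j'=\frac3{\sqrt{1+h_j^2}}.$$
Then $\|s_k\|=3$ for all $k$, and $3-6\gamma_j^2\le\ell_j'\le3$. We have
$$\|w_{j+1}-w_j\|\le3\|v_j+v_{j+1}\|+6\gamma_j^2\le6(t_j-t_{j+1})+6\gamma_j^2,$$
so $\|w_j\|\le6\eta+7\eta^2<1/2$. This gives the first three conditions in (5.2), and shows that $e_1^Tx_{2j}$ has sign $(-1)^{j+1}$.

It remains to separate $x_{2i}$ from $x_{2j}$ when $i$ and $j$ have the same parity. Since $\gamma_j^2\le1/(2j+4)$,
$$(-1)^je_2^T(x_{2j+4}-x_{2j})=(3+\ell_j')t_j-(3+\ell_{j+1}')t_{j+1}\ge6t_j\Big(\frac1{j+2}-\gamma_j^2\Big)\ge r_j.$$
So the second coordinates are monotone within each parity class. As $r_j$ decreases, the last condition in (5.2) follows.

*The function.* Let $\chi\in C^\infty(R)$ equal $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Let $\psi\in C^\infty(R^n)$ have compact support and equal $1$ for $\|x\|\le7$. Let $B$ be a cutoff function on $R^n$ as in the proof of Theorem 3.2. Define
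$$f(x)=\psi(x)\chi(e_1^Tx)\,e^Tx+(1-\psi(x))\|x\|^2+\sum_{j\ge0}B\Big(\frac{x-x_{2j}}{r_j}\Big)\big(z_j+4\gamma_j+g_{2j}^T(x-x_{2j})\big).$$
For each fixed $i\ge0$, the derivatives of order $i$ of the $j$th summand are uniformly $O(\gamma_jr_j^{-i})$, which is summable in $j$. Hence $f\in C^\infty$, and $f(x)=\|x\|^2$ outside a bounded set. By (5.2) and termwise differentiation,
$$\nabla f(x_k)=g_k,\qquad f(x_{2j})=z_j+4\gamma_j,\qquad f(x_{2j+1})=z_j.$$

*The line search conditions.* For even steps,
$$f(x_{2j})-f(x_{2j+1})=4\gamma_j\ge-g_{2j}^Ts_{2j},\qquad g_{2j+1}^Td_{2j}=0.$$
For odd steps, $g_{2j+1}^Td_{2j+1}=-1$ and $-g_{2j+1}^Ts_{2j+1}=\ell_j'h_j\ge\gamma_j$. Therefore
$$f(x_{2j+1})-f(x_{2j+2})=\ell_j'h_j-4\eta\gamma_j\ge\rho\,\ell_j'h_j,$$
$$|g_{2j+2}^Td_{2j+1}|\le\gamma_{j+1}(1+2/\gamma_j)\le3\eta\le\sigma.$$
So all steps satisfy the strong Wolfe conditions, and $\|g_{2j+1}\|=1$.

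In Case 2, $\alpha_k\|d_k\|=3$ for all $k$, which is the recursion in (5.1). Multiplying $f$ by a positive constant multiplies every $g_k$ and $d_k$ by that constant and divides every $\alpha_k$ by it. The iterates and the strong Wolfe conditions are unchanged. Taking the constant to be $\alpha_0$ gives (5.1). $\square$

**Remark 5.1** Two variables are needed. For $n=1$, each $d_k$ is a positive multiple of $-g_k$, so $q_k=a_k$. The proof of (4.1) then gives $\sum\|g_k\|^2<\infty$ for a Lipschitz gradient.
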